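# Learning Compositional Sequential Interventions under Finite-Memory Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional models predict the effect of an unseen combination of interventions by multiplying effects learned from other combinations. We study what can be learned when the choice, order and timing of interventions depend on latent traits of a unit and on hidden shocks to its state. We assume that effects are shared by all units, that states can be read from outcomes, and that a shock cannot be predicted from actions taken $m$ or more periods earlier.

We give a necessary and sufficient condition on the distribution of actions for identification against every such confounder. It remains necessary when the shocks are i.i.d., their law is revealed, and assignment is arbitrarily close to randomized.

Our main result guarantees this condition without a model of order or timing. Suppose interventions are never repeated, are followed by $m$ idle periods, and settle within that time. Then the settled effects of all compositions are identified if a positive fraction of units receives every intervention, or if the unordered set received is less dispersed than Poisson counts. With $K$ interventions, $N$ units and dispersion gap $\delta$, a linear estimator has frequency-weighted error of order $\sqrt{K/N}/\delta$ for large enough $N$. This rate cannot be improved in general.

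## 1 Contribution

A physician changes a drug when a patient takes a bad turn. A platform sends a promotion when a user seems about to leave. In both cases a unit receives a sequence of actions $D^1,D^2,\dots$, and the reasons for each action also affect the outcomes. These reasons are rarely recorded in full.

Yu et al. [2024] model such sequences through a latent vector $\beta$ for each unit, which every intervention rescales coordinate by coordinate. This allows predictions for combinations absent from the data. Their guarantees assume sequential ignorability, and they leave unmeasured confounding and drift as open problems.

**Scope.** We determine *which compositions can be learned without ignorability*, when the hidden state has a permanent part and a transient part of finite memory. We use no external instrument, proxy variable or model of the decision maker. Yu et al. impose that a unit never receives the same intervention twice, mainly for empirical reasons. We show that this restriction is itself a source of identification.

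**Challenge.** Waiting $m$ periods after an action removes the shocks that prompted it, but leaves no clean baseline for comparison. The decision maker may remember every earlier shock, so conditioning on the action biases every earlier period. Later periods contain further actions, which are also confounded.

Panel econometrics responds by using past actions as instruments for future ones [Arellano and Bond, 1991]. This needs a rank condition on the dynamics of the actions. Here those dynamics are in the hands of the confounder.

**Problem statement.** We observe $N$ i.i.d. units over periods $t=0,\dots,T$. A unit has baseline covariates $Z$, taking finitely many values. In each period $t\ge1$ it receives $D^t\in\{0,1,\dots,K\}$, where $0$ means idle. Write $\pi$ for the law of $(Z,D^{1:T})$. Let $\mathcal H^t=\sigma(Z,D^{1:t})$, with $\mathcal H^t=\sigma(Z)$ for $t\le0$. The goal is the long-run effect of applying all interventions in a set $S\subseteq\{1,\dots,K\}$, which need not occur in the data.

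Section 2 characterizes what a confounder can hide and proves the main identification result. Section 3 gives an estimator and matching error bounds. Sections 4 and 5 discuss related work and examples. Proofs are in Appendix A.

## 2 A Structural Approach to Hidden Confounding

In period $t$, a unit produces $L$ scalar outcomes. Each has conditional mean $\phi^{\mathsf T}\eta^t$, where $\phi\in\mathbb R^r$ is a known function of the observed past. The state is

$$\eta^t=\beta\odot\exp(U^t)\odot\psi^t. \tag{1}$$

Here $\odot$ is the elementwise product. The *effect model* $\psi^t=\psi^t(D^{1:t})\in(0,\infty)^r$ is shared by all units, with $\psi^0=1$. The traits $\beta$ and the shocks $U^t$ are hidden and are not changed by the actions. Setting $U^t=0$ gives the mean model of Yu et al.

We write $Y^t=\log|\eta^t|$, and take $\log|\beta|$ and $U^t$ to be integrable.

**Assumption 1 (memory $m\ge0$).** *For all $t$, $\mathbb E[U^t\mid\mathcal H^{t-m}]=0$.*

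This places no restriction on how actions depend on $\beta$. For $m\ge1$, it holds if $U^t$ is a centered function of the last $m$ terms of a sequence of fresh innovations, even if the decision maker sees all present and past innovations and all past outcomes.

We call states *readable* if the data determine $\mathbb E[Y^t\mid\mathcal H^t]$ for every $t$. This holds in two standard settings, provided each period's basis matrix has rank $r$:

- Unit-level conditional means are available, as in the identification theory of Yu et al.
- The basis matrix is fixed before the period starts, and outcome noise is independent Gaussian with known variance. Deconvolution then gives the law of $\eta^t$ given the observed past.

Propositions 1 and 2 treat noisy outcomes without assuming readability.

### 2.1 What a Confounder Can Hide

Two effect models are *confusable* under $\pi$ if they belong to two processes that satisfy Assumption 1, have action law $\pi$, and share all the functions $\mathbb E[Y^t\mid\mathcal H^t]$. A quantity is *identified under $\pi$* if it agrees on every confusable pair. With readable states, the data then determine it, whichever confounder produced $\pi$.

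**Theorem 1.** *Let $\psi,\tilde\psi$ be effect models, let $M^t=\log\psi^t-\log\tilde\psi^t$, and let $0<\gamma<1$. The following are equivalent.*

*(a) $\mathbb E[M^{t+1}-M^t\mid\mathcal H^{t-m}]=0$ for $0\le t<T$.*

*(b) $\psi$ and $\tilde\psi$ are confusable under $\pi$.*

*(c) There are two processes, with action law $\pi$ and effects $\psi$ and $\tilde\psi$, that give the same law to $(Z,D^{1:T},\eta^{0:T})$ and have these properties:*

- *The coordinates of $\log\beta,U^0,\dots,U^T$ are i.i.d. and independent of $Z$. Their density is smooth, even, of finite variance, and the same in both processes.*
- *$D^t$ is drawn using only $\mathcal H^{t-1}$, $\beta$ and the shocks $U^{t'}$ with $t'<t+m$.*
- *Given the hidden variables, the probability of every action sequence is within a factor $1\pm\gamma$ of its probability under $\pi$.*

In the simplest compositional model, $\log\psi^t=\sum_{i\le t}\ell_{D^i}$ with $\ell_0=0$. The log-effect of a composition is $\ell_S=\sum_{d\in S}\ell_d$. Taking orthogonal complements in (a) shows that $\ell_S$ is identified under $\pi$ if and only if

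$$\mathbf 1_S\in\operatorname{span}\Big\{\big(P(D^{t+1}=d\mid h)\big)_{d=1}^K:\ 0\le t<T,\ h\text{ a possible value of }(Z,D^{1:t-m})\Big\}. \tag{2}$$

**Notes.** The theorem allows arbitrary effect models, including drift, order effects and decaying effects. The step from (b) to (a) is the classical lagged-instrument argument. The new part is (c). It shows that independence, knowledge of the shock distribution and near-perfect overlap together cannot weaken criterion (a).

In (c), a shock seen by the decision maker may take $m-1$ periods to reach the state. The shock density is chosen by the construction, and multiplying $M$ by a constant multiplies the shocks by the same constant. Lemma 1 also gives a version with bounded, conditionally symmetric shocks.

### 2.2 Identification and Design Assumptions

Criterion (2) depends on the order and timing of the actions. We now seek guarantees that do not. Call the unordered set $A$ of interventions received by a unit its *course*. Let $a\in\{0,1\}^K$ be its indicator and $p=\mathbb E a$.

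**Assumption 2.**

*(i) No unit receives a label $d\ge1$ twice, and every $p_d$ is positive.*

*(ii) If $D^t\ne0$, then $t+m\le T$ and $D^{t+1}=\dots=D^{t+m}=0$.*

*(iii) $\log\psi^t=\sum_{i\le t}w(D^i,t-i)$, where $w(0,\cdot)=0$ and $w(d,j)=\ell_d$ for $j\ge m$.*

These are versions of the no-repeat rule, the spacing condition and the time-bounded effect family of Yu et al. The transient values $w(d,j)$, $j<m$, are unknown.

The $r$ coordinates can be handled separately, so from now on we fix one and regard $\ell$ as a vector in $\mathbb R^K$. Let $\mathcal N$ be the set of differences $\ell-\tilde\ell$ over confusable pairs. By Theorem 1 it is a linear space. All $2^K$ settled compositions are identified exactly when $\mathcal N=\{0\}$.

Define the *dispersion matrix* and the *gap*

$$\Sigma=\operatorname{diag}(p)^{-1/2}\;\mathbb E[\operatorname{Cov}(a\mid Z)]\;\operatorname{diag}(p)^{-1/2},\qquad \delta=1-\lambda_{\max}(\Sigma).$$

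Independent Poisson counts would give $\Sigma=I$. Both quantities can be computed from logs with all time stamps removed.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every distribution of order and timing.*

*(a) Every $u\in\mathcal N$ satisfies*

$$\mathbb E\Big[\prod_{d\in A}(1+xu_d)\,\Big|\,Z\Big]=1\qquad\text{for all }x\in\mathbb R. \tag{3}$$

*(b) No nonzero $u\in\mathcal N$ is supported within a course of positive probability. In particular, $\mathcal N=\{0\}$ if $P(A=\{1,\dots,K\})>0$.*

*(c) The dimension of $\mathcal N$ is at most the number of eigenvalues of $\Sigma$ that are at least $1$. In particular, $\mathcal N=\{0\}$ if $\delta>0$.*

*(d) Replace Assumption 2(iii) by immediate effects with an unknown common drift, $\log\psi^t=\zeta^t+\sum_{i\le t}\ell_{D^i}$. Let $\rho=\max_tP(D^t\ne0)$. Then $\dim\mathcal N$ is at most the number of eigenvalues of $\Sigma$ that are at least $1-(2m+1)\rho$.*

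**Interpretation: a hidden effect must be a fair game.** By Theorem 1, a confounder can hide $u$ only if the running total of $u_d$ along a unit's interventions is a martingale. The variance of a martingale is the expected sum of its squared increments. Without repeats, that sum is $\sum_dp_du_d^2$, whatever the order. The variance of the final total does not depend on the order either. When $\delta>0$ the second number is smaller than the first, and no rearrangement can make them equal.

An important case is that of *prescribed courses*, where $A$ is a function of $Z$ and only order and timing are chosen adaptively. Then $\Sigma=0$, however sparse the courses are.

The same mechanism works without periods or readable states. In the next result, time is counted in single scalar outcomes, and the confounder may change at every step.

**Proposition 1.** *Let $X^t=(\phi^t)^{\mathsf T}(\beta\odot\psi^t)+U^t$ for $t=1,\dots,T$, with scalar $U^t$. Assume:*

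- *$\phi^t$ is a known function of $(Z,t)$, and any $r$ consecutive $\phi^t$ are linearly independent;*
- *$\beta$ and $U^t$ are square integrable, the coordinates of $\beta$ are almost surely nonzero, and $\mathbb E[U^t\mid\beta,\mathcal H^{t-m},U^{1:t-m}]=0$ for some $m\ge1$;*
- *Assumptions 2(i) and 2(iii) hold, with $2(m+r)$ idle steps at the start, at the end, and after each intervention.*

*If courses are prescribed, or the complete course has positive probability, then the law of $(Z,D^{1:T},X^{1:T})$ determines every $\ell_d$.*

## 3 Algorithm and Statistical Inference

Identification through Theorem 2(b) may rest on rare units. The gap controls how much data is needed.

Suppose each period supplies a readout $\hat Y^t$. We ask that its residual $R^t=\hat Y^t-\log|\beta|-\log\psi^t$ satisfy

$$\big|\mathbb E[R^t\mid\mathcal H^{t-m}]\big|\le b,\qquad \mathbb E[(R^t)^2\mid\mathcal H^{t-m}]\le\sigma^2. \tag{4}$$

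Exact readouts and Assumption 1 give $b=0$. A positive $b$ allows for readout bias and for shocks that are only approximately forgotten.

### 3.1 Algorithm: the Precedence Estimator

Fix a baseline forecast $q=q(Z)\in[0,1]^K$ of $a$, with $\mathbb Eq_d\le2p_d$. The natural choice is $\mathbb E[a\mid Z]$, but the forecast need not be correct. Let $\tau_d$ be the period in which $d$ is given. For each unit compute

$$y_d=q_d(\hat Y^T-\hat Y^0)-a_d(\hat Y^T-\hat Y^{\tau_d+m}),\qquad G_{dd'}=q_da_{d'}-\mathbf 1\{d,d'\in A,\ \tau_d<\tau_{d'}\}. \tag{5}$$

The second term of $y_d$ is zero if $d\notin A$. Bars denote averages over units. Write $\hat p=\bar a$ and $\|v\|_p^2=\sum_dp_dv_d^2$, with similar notation for other weights. The estimator $\hat\ell$ is any minimizer of $\|\bar y-\bar Gv\|_{1/\hat p}$ over $v\in\mathbb R^K$.

The matrix $G$ depends on the confounded order. Its symmetric part does not, because exactly one of any two received interventions comes first:

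$$G+G^{\mathsf T}=\operatorname{diag}(a)+qq^{\mathsf T}-(a-q)(a-q)^{\mathsf T}. \tag{6}$$

### 3.2 Finite-Sample Guarantees

Let

$$\hat\Sigma=\operatorname{diag}(\hat p)^{-1/2}\,\overline{(a-q)(a-q)^{\mathsf T}}\,\operatorname{diag}(\hat p)^{-1/2}.$$

For $0\le\kappa<K$, let $\hat\delta_\kappa$ be one minus its $(\kappa+1)$-th largest eigenvalue.

**Theorem 3.** *Assume (4), Assumption 2 and $|A|\le J$, and let $0<\alpha<1$. There are subspaces $\hat{\mathcal N}_\kappa$ of dimension $\kappa$, computed from the action logs, with the following property. With probability at least $1-\alpha-Ke^{-Np_{\min}/8}$, for every $\kappa$ with $\hat\delta_\kappa>0$,*

$$\min_{v\in\hat{\mathcal N}_\kappa}\|\hat\ell-\ell-v\|_p\le\frac1{\hat\delta_\kappa}\left(20\sigma\sqrt{\frac K{\alpha N}}+24\,b\sqrt J\right). \tag{7}$$

*Suppose also that $q=\mathbb E[a\mid Z]$, $\delta>0$ and $N\ge CJ\log(2K/\alpha)/(p_{\min}\delta^2)$, where $C$ is an absolute constant. Then $\hat\delta_0\ge\delta/2$ with probability at least $1-\alpha$.*

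For $\kappa=0$, the bound covers all compositions at once, since

$$|\hat\ell_S-\ell_S|\le\Big(\sum_{d\in S}1/p_d\Big)^{1/2}\|\hat\ell-\ell\|_p.$$

It involves neither the horizon nor the strength of the dependence of actions on hidden variables. For prescribed courses and $q=a$, we have $\hat\delta_0=1$ whenever every label appears. If the logs are overdispersed in $\kappa$ directions, the bound still controls all but $\kappa$ dimensions.

The factor $1/\delta$ is unavoidable, in both terms.

**Theorem 4.** *Let $m\ge0$, let $K$ be a multiple of $4$, and let $0<\delta\le1/3$. There is an action law satisfying Assumption 2, with $J=2$, $p_d=2/K$ and gap $\delta$, for which the following holds. For all $N$, $\sigma>0$, $b\ge0$ and every estimator, some process with exact readouts satisfies (4) and has*

$$\|\hat\ell-\ell\|_p\ge c_m\min\Big\{\sigma,\ \frac{\sigma\sqrt{K/N}+b}{\delta}\Big\}$$

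*with probability at least $1/4$. The constant $c_m>0$ depends only on $m$.*

### 3.3 Readouts from Noisy Autoregressive Outcomes

It remains to construct readouts when the basis depends on past outcomes.

**Proposition 2.** *Within period $t$, let $X_s=\phi_s^{\mathsf T}\eta^t+\varepsilon_s$, $s=1,\dots,L$, be adapted to a filtration $\mathcal G_s$, where $\mathcal G_0$ contains $\mathcal H^t$ and $\eta^t$. Assume:*

- *$\mathbb E[\varepsilon_s\mid\mathcal G_{s-1}]=0$ and $\mathbb E[\varepsilon_s^2\mid\mathcal G_{s-1}]\le B^2$;*
- *$\phi_s$ is observed and $\mathcal G_{s-1}$-measurable, $\|\phi_s\|\le1$, and $\mathbb E[\phi_{s+1}\phi_{s+1}^{\mathsf T}\mid\mathcal G_{s-1}]\succeq\lambda I$ with $\lambda>0$;*
- *every coordinate of $|\eta^t|$ lies in $[1/B,B]$.*

*Then there is a statistic $\hat Y^t$ with*

$$|\mathbb E[\hat Y^t-Y^t\mid\mathcal G_0]|\le Ce^{-c\sqrt L},\qquad \mathbb E[(\hat Y^t-Y^t)^2\mid\mathcal G_0]\le C,$$

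*where $c,C>0$ depend only on $r,B,\lambda$.*

Under Assumption 1 with bounded conditional shock variances, (4) therefore holds with $b=Ce^{-c\sqrt L}$. Periods of length $O(\log^2N)$ then preserve the root-$N$ rate. We have not optimized this length.

## 4 Further Related Work

The closest work is on dynamic panels. Lagged instruments go back to Anderson and Hsiao [1981] and Arellano and Bond [1991], and (5) is a particular combination of their moment conditions. Blundell and Bond [1998] showed that these instruments become weak for series close to a random walk, which is the phenomenon in Theorem 1(a). Bonhomme [2026] reviews the area. Chamberlain [2022] and Lee [2026] prove non-identification caused by heterogeneous coefficients, whereas our effects are shared. Ghanem et al. [2022] characterize robustness of parallel trends to selection through conditions on untreated outcomes, whereas our conditions are on treatments.

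In that literature, instrument relevance is usually assumed or derived from a model of the treatment dynamics. To our knowledge, its derivation from unordered courses, uniformly over order and timing, is new. So is the converse in Theorem 1(c).

Wang and Blei [2019] and Bica et al. [2020] propose recovering confounders from a factor model of multiple treatments. D'Amour [2019] shows the limits of this idea, and Miao et al. [2023] restore identification through auxiliary variables or null treatments. Paschalidis et al. [2026] handle sequential confounding of low rank. We make no attempt to reconstruct the confounder.

Several tools are borrowed:

- Lemma 1 is a sequential counterpart of the fact that a bounded centered variable is a difference of two identically distributed ones [Kwapień, 1984].
- Identity (6) adapts the algebra of tournament matrices [Maybee and Pullman, 1990], and the eigenvalue count follows the style of Graham and Pollak [1971].
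- Proposition 2 combines the predictable weights of Deshpande et al. [2018] with Taylor debiasing [Blanchet et al., 2015]. Beyhum et al. [2026] obtain exponentially small bias in likelihood-based panels.

## 5 Examples

We illustrate the results with exact calculations. In each row below, the condition concerns only the distribution of courses. Apart from the first row, which unit receives which course may itself depend on the shocks.

| Distribution of courses | Guarantee |
|---|---|
| Prescribed at baseline | $\delta=1$ |
| Uniform over sets of size $J$ | $\delta\ge(J-1)/(K-1)$ |
| Independent uptake of each label | $\delta\ge p_{\min}$ |
| Independent uptake given a latent variable, with conditional means in a $\kappa$-dimensional affine space | All but $\kappa$ eigenvalues of $\Sigma$ are at most $1-p_{\min}$ |

The last three rows follow from $\mathbb E[\operatorname{Cov}(a\mid Z)]\preceq\operatorname{Cov}(a)$. In the last row, $\operatorname{Cov}(a)$ is a diagonal matrix with entries at most $p_d(1-p_d)$, plus a matrix of rank at most $\kappa$.

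**Repetition.** Draw labels uniformly *with* replacement at fixed, well-spaced times. Every vector in (2) is proportional to $\mathbf 1$, so $K-1$ dimensions can be hidden, however long the sequences are. Two draws *without* replacement identify all $2^K$ compositions.

**Spacing.** Let $m\ge1$, and give every unit labels $1$ and $2$ in uniformly random order, at periods $1$ and $m+1$. Then $\Sigma=0$, but $u=(1,-1)$ satisfies Theorem 1(a). The $m$ idle periods in Assumption 2 cannot be reduced to $m-1$.

**A vanishing gap.** Split the labels into blocks of four, and let $Z$ select a block uniformly. Give the labels in each block the signs $(1,1,-1,-1)$, and set $T=2m+2$. At period $1$, draw a uniform label from the block. At period $m+2$, draw the other label of the same sign with probability $(1-\delta)/2$. Otherwise draw a uniform label of the opposite sign.

The two signs satisfy $\mathbb E[\varsigma_2\mid\mathcal H^1]=-\delta\varsigma_1$. Each block of $\Sigma$ has eigenvectors

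$$(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,0,0),\quad(0,0,1,-1),$$

with eigenvalues $0$, $1-\delta$, $(1+\delta)/2$ and $(1+\delta)/2$. The gap is thus $\delta$ when $\delta\le1/3$. At $\delta=0$ the sign vector of each block can be hidden, so Theorem 2(c) holds with equality.

## 6 Conclusion

We characterized when compositional effects can be learned despite a hidden confounder of finite memory.

**Findings.** A confounder can hide exactly those differences in effect whose increments cannot be forecast from sufficiently old actions. For spaced, unrepeated interventions, the unordered courses can rule out all such differences. Their dispersion controls the worst-case statistical cost.

**Limitations.** Effects are positive multipliers shared by all units. The basis and a bound on the memory are known. Except in Proposition 1, the state is constant within a period. The conditions of Theorem 2 are sufficient, and only Theorem 1 is an equivalence. Our notion of identification is a worst case over confounders, so a particular dataset may reveal more through past outcomes. The finite-sample results do not cover drift.

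**Future work.** Natural next steps are a learned basis, effects that vary across units, and an explicit description of the course distributions that are safe under every ordering.

## References

- T. W. Anderson and C. Hsiao. Estimation of dynamic models with error components. *JASA*, 1981.
- M. Arellano and S. Bond. Some tests of specification for panel data. *Review of Economic Studies*, 1991.
- J. Beyhum, G. Dhaene, C. Pakel and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.
- I. Bica, A. Alaa and M. van der Schaar. Time series deconfounder. *ICML*, 2020.
- J. Blanchet, N. Chen and P. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*, 2015.
- R. Blundell and S. Bond. Initial conditions and moment restrictions in dynamic panel data models. *Journal of Econometrics*, 1998.
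- S. Bonhomme. Back to feedback: dynamics and heterogeneity in panel data. arXiv:2512.17576, 2026.
- G. Chamberlain. Feedback in panel data models. *Journal of Econometrics*, 2022.
- A. D'Amour. On multi-cause causal inference with unobserved confounding. *AISTATS*, 2019.
- Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.
- D. Ghanem, P. Sant'Anna and K. Wüthrich. Selection and parallel trends. Preprint, 2022.
- R. Graham and H. Pollak. On the addressing problem for loop switching. *Bell System Technical Journal*, 1971.
- S. Kwapień. Linear functionals invariant under measure preserving transformations. *Mathematische Nachrichten*, 1984.
- W. Lee. Identification and estimation of dynamic random coefficient models. arXiv:2505.01600, 2026.
- J. Maybee and N. Pullman. Tournament matrices and their generalizations, I. *Linear and Multilinear Algebra*, 1990.
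- W. Miao, W. Hu, E. Ogburn and X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA*, 2023.
- P. Paschalidis, C. Daskalakis and D. Shah. Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Y. Wang and D. Blei. The blessings of multiple causes. *JASA*, 2019.
- J. Yu, A. Koukorinis, N. Colombo, Y. Zhu and R. Silva. Structured learning of compositional sequential interventions. *NeurIPS*, 2024. arXiv:2406.05745.

## Appendix A: Proofs

A *history* is a value $h=(z,d^{1:t})$ of positive probability. It is *complete* if $t=T$. We write $hd$ for its extension by an action $d$ with $\pi(d\mid h)>0$.

**Lemma 1 (hiding a shift).** *Let $I$ be finite, $\theta:I\to\{0,\dots,T\}$ and $0<\gamma<1$. Let $s=s(Z,D^{1:T})\in\mathbb R^I$ satisfy $\mathbb E[s_j\mid\mathcal H^{\theta(j)}]=0$ for each $j$. There are a law $F$ and a random vector $W$, coupled with $(Z,D^{1:T})\sim\pi$, such that both $V=W$ and $V=W+s$ have law $F$ and are independent of $Z$. We may further require either one of the following, for both choices of $V$.*

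*(i) $\|V\|_\infty\le C\max\|s\|_\infty$, where $C$ depends only on $|I|$ and the number of histories. Changing the sign of $V_j$ preserves the law of $(Z,D^{1:\theta(j)},V)$.*

*(ii) $F$ is a product of copies of a smooth even density with finite variance. For each $t$, the vector $(V_j:\theta(j)\ge t)$ is independent of $(Z,D^{1:t},(V_j:\theta(j)<t))$. Every complete history satisfies $|P(h\mid V)/\pi(h)-1|\le\gamma$.*

**Proof.** Put $\Delta_{hd}=\mathbb E[s\mid hd]-\mathbb E[s\mid h]$. Then $\sum_d\pi(d\mid h)\Delta_{hd}=0$. If $hd$ contains $t$ actions, the coordinates of $\Delta_{hd}$ with $\theta(j)\ge t$ vanish. For $\omega\in\mathbb R^I$ define

$$c_{hd}(\omega)=\int_0^1e^{\mathrm ix\,\omega\cdot\Delta_{hd}}\,dx,\qquad n_{hd}=\prod_{d'\ne d}c_{hd'},\qquad Q_h=\sum_d\pi(d\mid h)\,n_{hd}.$$

These are characteristic functions of bounded random vectors. Since $e^{\mathrm i\omega\cdot\Delta_{hd}}-1=\mathrm i(\omega\cdot\Delta_{hd})c_{hd}$,

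$$\sum_d\pi(d\mid h)\,n_{hd}\,(e^{\mathrm i\omega\cdot\Delta_{hd}}-1)=\mathrm i\Big(\prod_dc_{hd}\Big)\sum_d\pi(d\mid h)\,\omega\cdot\Delta_{hd}=0. \tag{8}$$

Where no $Q_h$ vanishes, define multipliers by

$$\mu_z=\pi(z),\qquad \mu_{hd}=\mu_h\,\pi(d\mid h)\,\frac{n_{hd}}{Q_h},\qquad \tilde\mu_h=\mu_h\,e^{\mathrm i\omega\cdot\mathbb E[s\mid h]}.$$

This set of $\omega$ is dense and contains a neighborhood of $0$, since each $Q_h$ is analytic and $Q_h(0)=1$. By (8),

$$\sum_d\mu_{hd}=\mu_h,\qquad \sum_d\tilde\mu_{hd}=\tilde\mu_h,\qquad \mu_z=\tilde\mu_z=\pi(z). \tag{9}$$

Both multipliers equal $\pi(h)$ at $\omega=0$. If $h$ contains $t$ actions, both depend only on the $\omega_j$ with $\theta(j)<t$.

Suppose $\hat F\mu_h$ is the Fourier transform of a nonnegative measure for each complete $h$. Take that measure as the law of $W$ on the event $h$. By (9), on any history $h$ the laws of $W$ and $W+s$ have transforms $\hat F\mu_h$ and $\hat F\tilde\mu_h$. Taking $h=z$ shows that both vectors have law $F$ and are independent of $Z$. It remains to choose $F$.

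*Case (i).* Set

$$\hat F(\omega)=\prod_{v\in\{\pm1\}^I}\ \prod_{h\text{ incomplete}}Q_h(v\odot\omega).$$

This is the law of a sum of independent bounded vectors, which gives the bound on $V$. In $\hat F\mu_h$ all denominators cancel, leaving $\pi(h)$ times a product of characteristic functions. The required measures are therefore nonnegative, and the identities above extend to all $\omega$ by continuity.

The function $\hat F$ is even in each coordinate separately. For histories with $\theta(j)$ actions, the multipliers do not involve $\omega_j$. This gives the sign symmetry.

*Case (ii).* Let $f_1$ be the convolution of the densities proportional to $(1+x^2)^{-2}$ and $(\sin x/x)^4$. It is smooth and even, its Fourier transform has compact support, and $f_1(x)\asymp(1+|x|)^{-4}$. Hence $f(w)=\prod_jf_1(w_j)$ satisfies

$$f(w-y)\le Cf(w)\prod_j(1+|y_j|)^4. \tag{10}$$

Let $F$ be the law of $\Lambda$ times a draw from $f$, for a large number $\Lambda$. Choose an even, real $\chi\in C_c^\infty$ equal to $1$ on the support of $\hat f$. As $\Lambda\to\infty$, the function

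$$\chi(\omega)\big(\mu_h(\omega/\Lambda)-\pi(h)\big)$$

is eventually well defined and tends to zero in the Schwartz space. Its inverse transform $g_h$ is real, because $\mu_h(-\omega)=\overline{\mu_h(\omega)}$. Also $\int|g_h(y)|\prod_j(1+|y_j|)^4dy\to0$.

After rescaling by $\Lambda$, the measure with transform $\hat F\mu_h$ has density $\pi(h)f+f*g_h$. By (10), this is within a factor $1\pm\gamma$ of $\pi(h)f$ for large $\Lambda$, and in particular it is positive. The same argument applies to $\tilde\mu_h$.

Finally, $\hat F$ is a product, and the multipliers of a history with $t$ actions omit the coordinates with $\theta(j)\ge t$. The transforms therefore factorize, which gives the independence. $\square$

**Proof of Theorem 1.** The processes in (c) satisfy Assumption 1, so (c) implies (b).

Under Assumption 1, both $U^t$ and $U^{t+1}$ have mean zero given $\mathcal H^{t-m}$. Hence

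$$\mathbb E[Y^{t+1}-Y^t\mid\mathcal H^{t-m}]=\mathbb E[\log\psi^{t+1}-\log\psi^t\mid\mathcal H^{t-m}].$$

Confusable models share the left side, so (b) implies (a).

Now assume (a). Summing increments and using the tower property gives

$$\mathbb E[M^T-M^t\mid\mathcal H^{t-m}]=0,\qquad 0\le t\le T. \tag{11}$$

Let $I$ index the coordinates of $(\log\beta,U^0,\dots,U^T)$. Assign to $\log\beta$ the shift $M^T$ and the value $\theta=0$. Assign to $U^t$ the shift $M^t-M^T$ and the value $\theta=\max(t-m,0)$. By (11) and $M^0=0$, Lemma 1(ii) applies.

Use $W$ as the hidden variables under $\psi$, and $W+s$ under $\tilde\psi$. Then

$$\log\tilde\beta+\tilde U^t+\log\tilde\psi^t=\log\beta+U^t+M^t+\log\tilde\psi^t=\log\beta+U^t+\log\psi^t,$$

so the states coincide. In each process, draw the actions from the policy $P(hd\mid V)/P(h\mid V)$. By the lemma, the policy at period $t$ uses only coordinates with $\theta<t$, and the other properties in (c) hold. $\square$

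**Proof of Theorem 2.** Let $u\in\mathcal N$ come from a confusable pair with log-ratio $M$. Put $t_0=0$. For $1\le j\le K$, let $t_j$ be the time of the $j$-th intervention, or $T$ if there is none. Let $S_j$ be the sum of $u_d$ over interventions received by $t_j$.

By Assumption 2, $M^T=u^{\mathsf T}a$. If the $j$-th intervention occurs at time $t$, then $M^{t+m}=S_j$. If there is no $j$-th intervention, then $S_j=u^{\mathsf T}a$. So (11) gives

$$S_j=\mathbb E[u^{\mathsf T}a\mid\mathcal H^{t_j}],\qquad 0\le j\le K.$$

Thus $S_j$ is a bounded martingale, and so is $\prod_{i\le j}(1+x(S_i-S_{i-1}))$. The latter starts at $1$ and ends at $\prod_{d\in A}(1+xu_d)$. This proves (a).

If $u$ has support $S\neq\emptyset$, the coefficient of $x^{|S|}$ in the expectation of (3) is $P(S\subseteq A)\prod_{d\in S}u_d$. It must vanish, which proves (b).

The coefficients of $x$ and $x^2$ in (3) give $\mathbb E[u^{\mathsf T}a\mid Z]=0$ and $\mathbb E(u^{\mathsf T}a)^2=\|u\|_p^2$. The Rayleigh quotient of $\Sigma$ therefore equals $1$ on $\operatorname{diag}(p)^{1/2}\mathcal N$. The Courant–Fischer theorem gives (c).

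For (d), set $u_0=0$. Theorem 1 says that $\mathbb E[u_{D^t}\mid\mathcal H^{t-1-m}]$ is a constant $\nu_t$. Hence $\mathbb E[u^{\mathsf T}a\mid Z]$ is constant, and $u_{D^s},u_{D^t}$ are uncorrelated when $|s-t|>m$. When $1\le|s-t|\le m$, their product is zero by spacing. So

$$\mathbb E\operatorname{Var}(u^{\mathsf T}a\mid Z)=\|u\|_p^2-\sum_{|s-t|\le m}\nu_s\nu_t\ \ge\ \|u\|_p^2-(2m+1)\sum_t\nu_t^2.$$

By Cauchy–Schwarz, $\nu_t^2\le\rho\,\mathbb Eu_{D^t}^2$, and so $\sum_t\nu_t^2\le\rho\|u\|_p^2$. Apply Courant–Fischer again. $\square$

**Proof of Proposition 1.** Define $t_j$ as above, using $T-2(m+r)$ when there is no $j$-th intervention. These are stopping times. On $\{t_j=t\}$, the state is constant from step $t+m$ to step $t+2(m+r)$. It equals $\beta\odot\psi_{(j)}$, where $\psi_{(j)}$ is the product of the settled multipliers received so far.

Solve for the state from the $r$ outcomes starting at $t+m$, and again from the $r$ outcomes starting at $t+2m+r$. The first error is centered given $(\beta,\mathcal H^t)$. The second is centered given these variables and the first error. The product of the two estimates of coordinate $l$ therefore has conditional mean

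$$\Gamma_j\,\psi_{(j),l}^2\quad\text{given }\mathcal H^{t_j},\qquad\text{where }\Gamma_j=\mathbb E[\beta_l^2\mid\mathcal H^{t_j}]>0.$$

Take two models with the same observed law, and put $u_d=\exp(2(\ell_d-\tilde\ell_d))-1$ in coordinate $l$. Then

$$\tilde\Gamma_j/\Gamma_j=\prod_{d\in A:\ \tau_d\le t_j}(1+u_d).$$

Both $\Gamma$ and $\tilde\Gamma$ are positive martingales under $\pi$. Their ratio is thus a positive martingale under the law $\pi'$ whose density with respect to $\pi$ is proportional to $\Gamma_K$. Dividing each increment by the preceding value shows that the partial sums of $u$ form a $\pi'$-martingale. Hence (3) holds under $\pi'$, which has the same support as $\pi$.

If the complete course is possible, the proof of Theorem 2(b) gives $u=0$. If courses are prescribed, (3) says that $\prod_{d\in A}(1+xu_d)\equiv1$ for every possible $A$. Every label lies in some course, so again $u=0$. $\square$

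**Proof of Theorem 3.** By Assumption 2, all effects received so far have settled at times $0$, $\tau_d+m$ and $T$. Therefore $y=G\ell+\xi$, where

$$\xi_d=q_d(R^T-R^0)-a_d(R^T-R^{\tau_d+m}).$$

Here $q$ is a function of $Z$ and $a$ is $\mathcal H^{T-m}$-measurable. Also $a_dR^{\tau_d+m}=\sum_t\mathbf 1\{D^t=d\}R^{t+m}$, with at most one nonzero term. So (4) gives

$$|\mathbb E\xi_d|\le6bp_d,\qquad(\mathbb E\xi_d^2)^{1/2}\le(2\sqrt2+2)\sigma\sqrt{p_d}\le5\sigma\sqrt{p_d}.$$

By Markov's inequality, with probability at least $1-\alpha$,

$$\|\bar\xi\|_{1/p}\le5\sigma\sqrt{K/(\alpha N)}+6b\sqrt J. \tag{12}$$

By Chernoff's bound, $\hat p\ge p/2$ coordinatewise except with probability $Ke^{-Np_{\min}/8}$. Work on both events.

Put $\Pi=\operatorname{diag}(\hat p)$ and $H=\Pi^{-1/2}\bar G\,\Pi^{-1/2}$. Averaging (6) gives $H+H^{\mathsf T}\succeq I-\hat\Sigma$. Hence $\|Hx\|\ge\hat\delta_\kappa\|x\|/2$ on a subspace of dimension $K-\kappa$, and $H$ has at least $K-\kappa$ singular values that are at least $\hat\delta_\kappa/2$.

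Let $\Pi^{1/2}\hat{\mathcal N}_\kappa$ be spanned by right singular vectors for the $\kappa$ smallest singular values. By least squares, $H\Pi^{1/2}(\hat\ell-\ell)$ is the orthogonal projection of $\Pi^{-1/2}\bar\xi$ onto the range of $H$. Thus

$$\min_{v\in\hat{\mathcal N}_\kappa}\|\hat\ell-\ell-v\|_{\hat p}\le\frac{2}{\hat\delta_\kappa}\|\bar\xi\|_{1/\hat p}.$$

Replacing $\hat p$ by $p$ costs a factor $\sqrt2$ on each side. With (12), this proves (7).

For the last claim we use the matrix Bernstein inequality [Tropp, 2012]. For independent centered symmetric $K\times K$ matrices $X_n$ with $\lambda_{\max}(X_n)\le\Lambda$ and $\|\sum_n\mathbb EX_n^2\|\le v$, it states that

$$P\Big(\lambda_{\max}\Big(\sum_nX_n\Big)\ge t\Big)\le K\exp\Big(-\frac{t^2}{2v+2\Lambda t/3}\Big).$$

Let $x=\operatorname{diag}(p)^{-1/2}(a-q)$, so that $\mathbb Exx^{\mathsf T}=\Sigma\preceq I$ and $\|x\|^2\le\Lambda:=2J/p_{\min}$. Apply the inequality to the matrices $xx^{\mathsf T}-\Sigma$, with $v=N\Lambda$ and $t=N\delta/4$. Apply Chernoff's bound to $\hat p$. For the stated $N$, with probability at least $1-\alpha$,

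$$\lambda_{\max}\big(\overline{xx^{\mathsf T}}\big)\le1-3\delta/4\qquad\text{and}\qquad\hat p\ge(1-\delta/4)p.$$

Then $\lambda_{\max}(\hat\Sigma)\le(1-3\delta/4)/(1-\delta/4)\le1-\delta/2$. $\square$

**Proof of Theorem 4.** Use the block design of Section 5. Within one block, compare zero effects with immediate log-effects $\epsilon(1,1,-1,-1)$. Their log-ratio, and a corrected version of it, are

$$M^t=\epsilon\varsigma_1\mathbf 1\{t\ge1\}+\epsilon\varsigma_2\mathbf 1\{t\ge m+2\},\qquad M_*^t=M^t+\epsilon\delta\varsigma_1\mathbf 1\{t\ge m+2\}.$$

The path $M_*$ satisfies Theorem 1(a). Form the shift $s$ from $M_*$ as in that theorem's proof, and apply Lemma 1(i) within the block. Use $W$ with the nonzero effects and $W+s$ with the zero effects. Both sets of shocks satisfy Assumption 1 and are bounded by $C_m\epsilon$. The two log-state paths differ by $M_*-M$, which has $m+1$ nonzero entries, each of size $\epsilon\delta$.

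*The sampling term.* Add to every shock an independent variable with density $g(x)\propto\cos^2(\pi x/\sigma)$ on $|x|\le\sigma/2$. If $\epsilon\le\sigma/(2C_m)$, then (4) holds with $b=0$.

Since $\int((\sqrt g)')^2\le10/\sigma^2$, shifting $g$ by $x$ gives squared Hellinger distance at most $10x^2/\sigma^2$. Condition on the actions and on $W$. By subadditivity over coordinates and convexity, the two observed laws within the block have squared Hellinger distance at most $10(m+1)\epsilon^2\delta^2/\sigma^2$.

Now follow Assouad's argument. Choose between the two processes independently and uniformly in each of the $K/4$ blocks. Changing one choice changes the law of the sample by at most $40(m+1)N\epsilon^2\delta^2/(K\sigma^2)$ in squared Hellinger distance. Take

$$\epsilon=c\,\sigma\min\{1,\sqrt{K/N}/\delta\},$$

with $c$ small depending only on $m$. The total variation distance is then at most $1/5$, so any rule misclassifies each block with probability at least $2/5$.

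The misclassified fraction lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/4$. Apply this to the rule that rounds $\hat\ell$ to the nearer option in each block. Each mistake contributes at least $2\epsilon^2/K$ to $\|\hat\ell-\ell\|_p^2$. So for some fixed choice, $\|\hat\ell-\ell\|_p^2\ge\epsilon^2/10$ with probability at least $1/4$.

*The bias term.* Omit the added noise, and instead add $M^t-M_*^t$ to the shock $U^t$ of the zero-effect process, in every block. The two observed laws now coincide. Condition (4) holds for $\epsilon=\min\{c\sigma,b/\delta\}$. The two parameters are $\sqrt2\,\epsilon$ apart, so under one of them the error is at least $\epsilon/\sqrt2$ with probability at least $1/2$.

The larger of the two bounds gives the theorem. $\square$

**Proof of Proposition 2.** Write $\eta=\eta^t$. Let $n=\lfloor\sqrt{L/2}\rfloor$, and form $2n$ consecutive blocks of $n$ steps. In each block, for a step size $\varrho\in(0,1]$, set

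$$P_0=I,\qquad w_s=\varrho P_{s-1}\phi_s,\qquad P_s=P_{s-1}-w_s\phi_s^{\mathsf T}.$$

The weights are predictable, and

$$\hat\eta:=\sum_sw_sX_s=\eta-P_n\eta+\sum_sw_s\varepsilon_s.$$

Since $\|\phi_s\|\le1$, we have $\|P_s\|_F^2\le\|P_{s-1}\|_F^2-\varrho\|P_{s-1}\phi_s\|^2$. Summing gives $\sum_s\|w_s\|^2\le\varrho r$. For $s\ge2$, $P_{s-1}$ is $\mathcal G_{s-2}$-measurable, so $\mathbb E\|P_n\|_F^2\le r(1-\varrho\lambda)^{n-1}$ given the start of the block.

Conditionally on the start of the block, $\hat\eta$ thus has bias at most $C_0e_n$ and root mean squared error at most $C_0(\sqrt\varrho+e_n)$. Here $e_n=(1-\varrho\lambda)^{(n-1)/2}$, and $C_0$ depends only on $r$ and $B$.

In the coordinate $l$ of interest, let $v=1-\eta_l^2/B^2\in[0,1-B^{-4}]$. From blocks $2i-1$ and $2i$ form

$$V_i=1-\hat\eta_l^{(2i-1)}\hat\eta_l^{(2i)}/B^2.$$

Fix $\varrho$ small and take $n$ large. Given the start of block $2i-1$, the variable $V_i$ then has mean $v+O(e_n)$ and $L^2$ norm at most $\vartheta=1-B^{-4}/2$. Successive conditioning gives, conditionally on $\mathcal G_0$,

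$$\|V_1\cdots V_j\|_{L^2}\le\vartheta^j,\qquad|\mathbb E[V_1\cdots V_j]-v^j|\le Cj\vartheta^{j-1}e_n.$$

Define

$$\hat Y^t=\log B-\frac12\sum_{j=1}^n\frac{V_1\cdots V_j}{j}.$$

Since $\log|\eta_l|=\log B-\frac12\sum_{j\ge1}v^j/j$, the bias is at most $C(e_n+\vartheta^n)\le Ce^{-c\sqrt L}$, and the second moment is bounded. For the finitely many remaining values of $n$, take $\hat Y^t=0$ and enlarge $C$. $\square$
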